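\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\psd}{\succcurlyeq}
\newcommand{\aGW}{\alpha_{\mathrm{GW}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fcc}{fcc}
\DeclareMathOperator{\qp}{qp}
\DeclareMathOperator{\tr}{tr}

\title{Short proofs of the semidefinite bounds on fractional cut-cover
and maximum 2-SAT for highly regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Assumpção and Coutinho that, for a
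graph given by one class of a coherent configuration, the
Goemans--Williamson value times its gauge dual equals the number of edges.
One explicit projector solves both programs. The same argument gives their
spectral bound on the fractional cut-cover number in association schemes.
We also reprove their two formulas for \textsc{max 2-sat}, replacing the
linear programming analysis for distance-regular graphs by one matrix
product. No symmetry reduction or duality theorem is used.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices, at least one edge, and
adjacency matrix $A$. The Goemans--Williamson relaxation of
\textsc{maxcut}~\cite{GW} and its gauge dual~\cite{PCST} are
\begin{align}
\eta(G)&:=\max\Big\{\tfrac12\sum_{uv\in E}(1-M_{uv}) :
   M\psd0,\ \diag(M)=\one\Big\},\label{eq:eta}\\
\eta^\circ(G)&:=\min\big\{\mu : N\psd0,\ \diag(N)=\mu\one,\
   \mu-N_{uv}\ge2\text{ for }uv\in E\big\}.\label{eq:etao}
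\end{align}
A \emph{fractional cut cover} gives weights $y_S\ge0$ to the sets
$S\subseteq V$ so that, for each edge, the sets separating its ends have
total weight at least $1$. The minimum of $\sum_S y_S$ is denoted by
$\fcc(G)$. It is approximated by $\eta^\circ(G)$ within a factor $1/\aGW$,
where
\[
\aGW:=\min_{-1\le x<1}\frac{2\arccos x}{\pi(1-x)}\approx0.878 .
\]

The principal results of Assumpção and Coutinho
\cite[Theorems 3 and 6]{AC} are that
\begin{equation}\label{eq:product}
\eta(G)\,\eta^\circ(G)=|E|
\end{equation}
whenever $A$ belongs to or splits in a coherent configuration, and that
\begin{equation}\label{eq:scheme}
\eta^\circ(G)=\frac{2k}{k-\lambda_{\min}(A)}\ \le\ \fcc(G)\ \le\
\frac1{\aGW}\cdot\frac{2k}{k-\lambda_{\min}(A)}
\end{equation}
whenever $A$ is a class of valency $k$ in an association scheme. Their proof
of \eqref{eq:product} rests on the theorem that orthogonal projection onto a
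matrix $*$-algebra preserves positive semidefiniteness~\cite{BGSV}, on two
lemmas that transfer feasible solutions, and on the gauge inequality
$\eta\eta^\circ\ge|E|$. For \eqref{eq:scheme} they pass to a linear program,
following Goemans and Rendl~\cite{GR}, and solve its dual with the two
eigenmatrices of the scheme.

The shortest earlier route that we know of goes through vector colourings.
Godsil, Roberson, Šámal and Severini \cite[Lemmas 5.1 and 5.2]{GRSS},
drawing on notes of Godsil, computed the vector chromatic number of a
$1$-walk-regular graph from $A-\lambda_{\min}(A)I$ and the projector onto
its kernel. With the bounds of Šámal~\cite{Samal} and of Neto and
Ben-Ameur~\cite{NB}, this already implies \eqref{eq:scheme}. Van Dam and
Sotirov \cite[Section 4.1]{DS} used the same projector to compute $\eta$ for
walk-regular graphs. These arguments need the projector to have constant
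diagonal, which can fail in a coherent configuration. For edge-transitive
graphs, \cite[Corollary 5.3]{GRSS} gets around this by a structural lemma
and a separate bipartite case.

Our proof is a variant of that projector argument. We shift $A$ by a multiple
of the \emph{degree matrix} instead of the identity. The resulting inequality
is the familiar normalized eigenvalue bound for cuts (see
Trevisan~\cite{Trevisan}). The observation we add is that, for this shift, a
kernel projector that is constant on the edges is forced to have constant
diagonal. The paper proceeds as follows.
\begin{itemize}
\item In Section~\ref{sec:cut} we use this observation to evaluate $\eta$
and $\eta^\circ$ together. One computation gives \eqref{eq:product} and the
formula in \eqref{eq:scheme}, with no projection theorem, no duality theory
and no distinction between regular and irregular graphs. For regular graphs
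our optimal matrix is the one in \cite{GRSS,DS}, and the saving over those
papers is small: we need neither its rank nor prior knowledge of its
diagonal.
\item In Section~\ref{sec:sat} we prove the other two theorems of \cite{AC},
which concern \textsc{max 2-sat}. For the harder one, on distance-regular
graphs, the certificate is the matrix of Section~\ref{sec:cut} multiplied by
the Laplacian.
\end{itemize}
We write $\ip XY=\tr(XY)$ for real symmetric matrices, and recall that
$\ip XY\ge0$ when $X,Y\psd0$. The all-ones matrix is $J$.

\section{Coherent configurations and association schemes}

A \emph{coherent configuration} is a set $\mathcal C=\{A_0,\dots,A_d\}$ of
nonzero $01$-matrices with sum $J$, such that $\mathcal C$ is closed under
transposition, some of its members sum to $I$, and its real span
$\mathcal A$ is closed under matrix multiplication. Thus $\mathcal A$
consists of the matrices that are constant on the support of each $A_i$, and
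it is also closed under the entrywise product $\circ$. The matrix $A$
\emph{belongs to} $\mathcal C$ if $A=A_i$ for some $i$, and \emph{splits in}
$\mathcal C$ if $A=A_i+A_i^T$ for some $i$.

An \emph{association scheme} is a configuration of symmetric matrices, with
$A_0=I$. Its matrices commute, and the projectors $F_0,\dots,F_d$ onto their
common eigenspaces lie in $\mathcal A$ \cite[Chapter 2]{BCN}. The
\emph{first eigenmatrix} $P$ is defined by $A_iF_l=P_{li}F_l$, and $k_i$
denotes the common row sum of $A_i$.

Let $\Delta$ be the diagonal matrix of the degrees $d_u$ of $G$.
Section~\ref{sec:cut} needs only the following fact about configurations.

\begin{lemma}\label{lem:const}
If $A$ belongs to or splits in a coherent configuration, then for each real
$s$, every real polynomial in $A-s\Delta$ is constant on the edges of $G$.
\end{lemma}

\begin{proof}
As $\Delta=A^2\circ I\in\mathcal A$, such a polynomial is a symmetric matrix
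in $\mathcal A$. It is constant on the support of $A_i$, and this support
contains an orientation of every edge.
\end{proof}

\section{MAXCUT and FCC}\label{sec:cut}

\subsection{Graphs in coherent configurations}

Isolated vertices do not affect $\eta$, $\eta^\circ$ or $\fcc$. They only add
a zero block to $A-s\Delta$, so the conclusion of Lemma~\ref{lem:const}
survives their removal. We discard them, which makes $\Delta$ invertible.

\begin{theorem}\label{thm:main}
Suppose that $A$ belongs to or splits in a coherent configuration, and let
$s$ be the smallest eigenvalue of $\Delta^{-1/2}A\Delta^{-1/2}$. Then
\[
\eta(G)=\frac{1-s}{2}\,|E|\qquad\text{and}\qquad
\eta^\circ(G)=\frac{2}{1-s}.
\]
In particular, $\eta(G)\,\eta^\circ(G)=|E|$.
\end{theorem}

\begin{proof}
The matrix $\Delta^{-1/2}A\Delta^{-1/2}$ is nonzero with trace zero, so
$s<0$. By the choice of $s$, the matrix $W:=A-s\Delta$ is positive
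semidefinite and singular. The orthogonal projector $F\neq0$ onto its kernel
is a polynomial in $W$, so by Lemma~\ref{lem:const} it takes a single value
$f$ on the edges. For every vertex $u$,
\[
0=(WF)_{uu}=d_u\,(f-sF_{uu}).
\]
Hence all diagonal entries of $F$ equal $f/s$, and this number is positive
because $\tr F>0$. So $M:=(s/f)F$ is positive semidefinite, with entries $1$
on the diagonal and $s$ on the edges. The matrices $M$ and $2M/(1-s)$ are
feasible for \eqref{eq:eta} and \eqref{eq:etao} respectively, and attain the
stated values.

Conversely, let $N\psd0$ have diagonal $\mu\one$. Then
$0\le\ip WN=2\sum_{uv\in E}(N_{uv}-s\mu)$, that is,
\[
\sum_{uv\in E}(\mu-N_{uv})\le\mu(1-s)|E|.
\]
Taking $\mu=1$ gives $\eta(G)\le(1-s)|E|/2$. If $N$ is feasible for
\eqref{eq:etao}, the left side is at least $2|E|$, so $\mu\ge2/(1-s)$.
\end{proof}

The star $K_{1,m}$ with $m\ge2$ shows why $\Delta$ matters. The projector
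onto the least eigenspace of $A$ has diagonal entries $1/2$ and $1/(2m)$, so
no multiple of it is feasible. The kernel of $W=A+\Delta$ is spanned by a
$\pm1$ vector.

\subsection{1-walk-regular and edge-transitive graphs}

A graph is \emph{$1$-walk-regular} if each power of $A$ is constant on the
diagonal and constant on the edges. Distance-regular graphs are examples. The
same proof gives \cite[Corollaries 4 and 5]{AC}.

\begin{corollary}
The conclusions of Theorem~\ref{thm:main} hold if $G$ is $1$-walk-regular or
edge-transitive.
\end{corollary}

\begin{proof}
It suffices to check the conclusion of Lemma~\ref{lem:const}. In the first
case $\Delta$ is scalar, so a polynomial in $A-s\Delta$ is a polynomial in
$A$. In the second case such a polynomial is symmetric and invariant under
all automorphisms of $G$.
\end{proof}

\subsection{Association schemes}

To pass from $\eta^\circ$ to $\fcc$ we use the standard argument of
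\cite{Samal,NB,PCST}, included here for completeness. Let $M$ be the Gram
matrix of unit vectors $p_u$, let $g$ be a standard Gaussian vector, and put
$R=\{u:g^Tp_u\ge0\}$. The projection of $g$ onto a plane containing $p_u$ and
$p_v$ has uniformly distributed direction. Hence, as in \cite{GW},
\begin{equation}\label{eq:round}
\Pr[R\text{ separates }u\text{ and }v]=\frac{\arccos M_{uv}}{\pi}
\ge\aGW\,\frac{1-M_{uv}}2 .
\end{equation}

\begin{corollary}
Under the hypothesis of Theorem~\ref{thm:main},
\[
\frac2{1-s}\le\fcc(G)\le\frac{\pi}{\arccos s}\le\frac1{\aGW}\cdot\frac2{1-s}.
\]
In particular, \eqref{eq:scheme} holds if $A$ is a class of valency $k$ in an
association scheme.
\end{corollary}

\begin{proof}
Let $z_S$ be the vector equal to $1$ on $S$ and $-1$ elsewhere. For a
fractional cut cover $y$, the matrix $\sum_Sy_Sz_Sz_S^T$ is feasible for
\eqref{eq:etao} with $\mu=\sum_Sy_S$. This gives the first inequality. Now
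apply \eqref{eq:round} to the matrix $M$ from the proof of
Theorem~\ref{thm:main}. Each edge is cut with probability
$q=(\arccos s)/\pi\ge\aGW(1-s)/2$, so $y_S=\Pr[R=S]/q$ is a fractional cut
cover of weight $1/q$. Finally, $s=\lambda_{\min}(A)/k$ when $G$ is
$k$-regular.
\end{proof}

\section{Quadratic programs and MAX 2-SAT}\label{sec:sat}

Take two graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$. Write $L$ for the Laplacian
of $G_1$ and $K$ for the signless Laplacian of $G_2$. Every symmetric $N$
with diagonal $\mu\one$ satisfies
\begin{equation}\label{eq:LK}
\ip LN=2\sum_{uv\in E_1}(\mu-N_{uv}),\qquad
\ip KN=2\sum_{uv\in E_2}(\mu+N_{uv}).
\end{equation}
The encoding of \textsc{max 2-sat} in \cite{GW}, with uniform weights, leads
to the three programs studied in \cite{AC}:
\begin{align*}
\qp(G_1,G_2)&:=\max\{\tfrac12\ip{L+K}{xx^T}:x\in\{\pm1\}^V\},\\
\gamma(G_1,G_2)&:=\max\{\tfrac12\ip{L+K}{M}:M\psd0,\ \diag(M)=\one\},\\
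\gamma^\circ(G_1,G_2)&:=\min\{\mu:N\psd0,\ \diag(N)=\mu\one,\\
&\hspace{2.6cm}\mu-N_{uv}\ge1\text{ on }E_1,\ \
\mu+N_{uv}\ge1\text{ on }E_2\}.
\end{align*}
We begin with \cite[Theorem 7 and Corollary 8]{AC}. Here the argument of
\cite[Section 4.1]{DS} applies, with $L+K$ in place of $L$.

\begin{theorem}
If the adjacency matrices $A_1,A_2$ of $G_1,G_2$ belong to an association
scheme, then
\[
\gamma(G_1,G_2)=\frac n2\Big(k_1+k_2+\max_{0\le l\le d}(P_{l2}-P_{l1})\Big),
\]
and $\aGW\,\gamma(G_1,G_2)\le\qp(G_1,G_2)\le\gamma(G_1,G_2)$.
\end{theorem}

\begin{proof}
The expression in large parentheses is the largest eigenvalue $\theta$ of
$L+K=(k_1+k_2)I+A_2-A_1$. So $\ip{L+K}M\le\theta\tr M=\theta n$ for every
feasible $M$. For a maximizing index $l$, the projector $F_l\in\mathcal A$
has constant diagonal, so a multiple of it is feasible and attains equality.

Clearly $\qp\le\gamma$. Round an optimal $M$ as in \eqref{eq:round}. The
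vertices $u,v$ stay together with probability
$\arccos(-M_{uv})/\pi\ge\aGW(1+M_{uv})/2$. By this, \eqref{eq:round} and
\eqref{eq:LK}, the vector $x=z_R$ has expected value at least $\aGW\gamma$ in
the program $\qp$.
\end{proof}

A connected graph of diameter $d$ is \emph{distance-regular} if its distance
matrices $A_0,\dots,A_d$ form an association scheme. In particular, if
$d\ge2$, any two adjacent vertices have the same number $a_1$ of common
neighbours, and any two vertices at distance $2$ have the same number
$c_2>0$. We number the projectors so that $P_{d1}=\lambda_{\min}(A_1)$.

The next result is \cite[Theorem 9]{AC}. There, the quadratic relation
between $A_1$ and $A_2$ is used to compare the constraints of a parametric
linear program. We use it to expand a single product. The product turns out
to be a combination of two distance Laplacians, a type of certificate that
Vallentin~\cite{Vallentin} used for Euclidean distortion. The device of
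adding a multiple of $J$ is also standard; see \cite[Lemma 4.1]{GRSS}.

\begin{theorem}\label{thm:drg}
Let $G_1$ be distance-regular with diameter $d\ge2$, and let $G_2$ be its
distance-$2$ graph. Then
\[
\gamma^\circ(G_1,G_2)=\frac{k_1}{k_1-P_{d1}}
+\max\Big\{0,\ -\frac{k_2P_{d1}+k_1P_{d2}}{2k_2(k_1-P_{d1})}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $M$ be the multiple of $F_d$ with unit diagonal. Comparing diagonals in
$A_iM=P_{di}M$ shows that $M$ has entries $s=P_{d1}/k_1<0$ on $E_1$ and
$t=P_{d2}/k_2\le1$ on $E_2$. Put $r=(1-t)/(1-s)\ge0$. Since
$\frac{1+r}2-\frac1{1-s}=-\frac{s+t}{2(1-s)}$, the claimed value is
\[
\mu^*=\max\Big\{\frac1{1-s},\ \frac{1+r}2\Big\}.
\]
The positive semidefinite matrix
\[
\frac1{1-s}\,M+\Big(\mu^*-\frac1{1-s}\Big)J
\]
has entries $\mu^*$ on the diagonal, $\mu^*-1$ on $E_1$, and $\mu^*-r$ on
$E_2$. It is feasible because $2\mu^*-r\ge1$. Thus $\gamma^\circ\le\mu^*$.

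Conversely, let $N$ be feasible with diagonal $\mu\one$. Then $2N$ is
feasible for $\eta^\circ(G_1)$, so $\mu\ge1/(1-s)$ by
Theorem~\ref{thm:main}. For the other bound, consider
\[
Z:=(k_1I-A_1)(A_1-P_{d1}I).
\]
Its factors commute and are positive semidefinite, so $Z\psd0$. Its rows sum
to zero, and its off-diagonal entries are $w:=k_1+P_{d1}-a_1$ on $E_1$,
$-c_2$ on $E_2$, and $0$ elsewhere. Therefore $Z=c_2(k_2I-A_2)-wL$. From
$ZM=0$ we get $c_2k_2(1-t)=wk_1(1-s)$, that is, $w=c_2k_2r/k_1$. As
$k_2I-A_2=2k_2I-K$, it follows that
\[
2I-\frac1{k_2}K-\frac r{k_1}L=\frac{Z}{c_2k_2}\psd0 .
\]
By \eqref{eq:LK}, feasibility gives $\ip LN\ge nk_1$ and $\ip KN\ge nk_2$.
Taking the inner product of the last display with $N$ therefore yields
$2n\mu\ge n+rn$. Hence $\mu\ge\mu^*$.
\end{proof}

\section{Conclusion}

All four theorems of \cite{AC} follow from explicit feasible matrices and the
inequality $\ip XY\ge0$ for $X,Y\psd0$. The proofs also show how little
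regularity is needed. Theorem~\ref{thm:main} holds for any graph in which the
projector onto the kernel of $A-s\Delta$ is constant on the edges, and the
proof of Theorem~\ref{thm:drg} uses regularity only for pairs of vertices at
distance at most $2$. It would be interesting to know whether products of
higher degree give closed formulas for $\gamma^\circ$ when $G_2$ is the
distance-$j$ graph with $j\ge3$.

\end{document}
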